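# Sharp Limits on the Power of Exactly Sized Smoothed P-Value Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a nuisance parameter $\lambda$ appears only under the alternative, smoothing the pointwise p-values over $\lambda$ may remove the need to estimate a covariance kernel. We determine what such a test can achieve if it is not conservative. We work in the limit experiment where the statistic is the square of a unit variance Gaussian process. A two-sided rule, possibly randomized, is *exact* if its null rejection probability is $\alpha$ under every kernel. There are three main results. (*i*) Against drifts that are nonzero on a fraction $s$ of the parameter space, the best worst-case lower limit of the power of an exact rule, as the drift grows, is $\alpha+(1-\alpha)s$. Drawing one $\lambda$ at random attains it. (*ii*) If the drift occupies $k$ of $m$ disjoint regions, the power of an exact rule, averaged over the choice of regions, never exceeds $\alpha+4k/m$. The constant 4 is optimal. (*iii*) Near exactness is far cheaper. On a two-point grid, the least size error compatible with power $\gamma\in((1+\alpha)/2,1)$ against all drifts of size at least $b$ in a single coordinate is $\exp(-\exp(b^{\kappa+o(1)}))$, where $\kappa=(2\gamma-\alpha)/(2\gamma-1-\alpha)$.

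## 1 Introduction

Let $\mathcal T_n(\lambda)=\mathcal Z_n(\lambda)^2$ be a test statistic indexed by a nuisance parameter $\lambda$ in a compact set $\Lambda$ of unit Lebesgue measure. Under the null, $\mathcal Z_n$ converges weakly to a unit variance Gaussian process $Z$. Under local alternatives it converges to $Z+bh$, where the function $h$ is the shape of the drift and $b$ is its size. Let $p_n(\lambda)$ be the $\chi^2(1)$ p-value, and fix $\alpha\in(0,1)$.

The supremum and average tests of Davies (1977) and Andrews and Ploberger (1994) have critical values that depend on the covariance kernel of $Z$, and these are usually bootstrapped (Hansen, 1996). Hill (2015) seeks a test that needs only the pointwise p-values. With the p-value occupation time [PVOT] $\mathcal P_n^*(\alpha)=\int_\Lambda 1\{p_n(\lambda)<\alpha\}d\lambda$, two such tests are:

$$\textbf{PVOT Test: }\text{reject if }\mathcal P_n^*(\alpha)>\alpha;$$

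$$\textbf{Randomized Test: }\text{reject with probability }\mathcal P_n^*(\alpha).$$

The second amounts to drawing $\lambda$ uniformly and using that p-value alone. Its asymptotic size is exactly $\alpha$ under every kernel. But if $h\neq0$ on a set of measure $s$, its local power only tends to $\alpha+(1-\alpha)s$ as $b\to\infty$. The local power of the PVOT test tends to one whenever $s>\alpha$. Hill's Theorem 2.1 states that the PVOT test has asymptotic level $\alpha$, and his experiments are offered as evidence that its size is exactly $\alpha$ in leading cases.

That theorem is incorrect: its proof, in Lemma A.1 of that paper, bounds a zeroth moment by $\alpha$. For a counterexample take $\alpha<1/3$, and let $Z$ equal one standard normal variable on $[0,1/3]$ and an independent one on $[2/3,1]$, with a continuous rotation between them. The rejection probability is at least $1-(1-\alpha)^2$. The question behind the proposal remains, however. Can *any* way of smoothing the p-values keep the exact size of the randomized test and improve on its power? We give three answers.

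First, in the worst case over large drifts, none can. The randomized test is maximin among exact rules, for every $s$. In particular, no exact rule has power tending to one against all drifts that are nonzero on 99% of $\Lambda$. We assume no monotonicity, continuity or permutation symmetry of the rule, and we allow randomization.

Second, an exact rule tuned to one large drift size *can* beat the randomized test there. On a finite grid we identify all the power profiles that can be approached in this way. They are quadratic, which keeps power against small sets low at every drift size.

Third, we measure how much exactness must be given up to escape the first bound on a two-point grid. The answer is doubly exponentially small in the drift, and we find the exponent.

The relevant literature includes the theory of similar tests in incomplete exponential families (Wijsman, 1958; Linnik, 1968). The closest result in spirit is that of Andrews (2012), who shows that tests of moment inequalities that are similar on the boundary exist but have poor power. Restrictions on similar Gaussian tests under affine families of precision matrices appear in arXiv:2612.23593; our null family is instead affine in the covariance. Nearly similar tests are constructed numerically, for a different problem, by van Garderen and van Giersbergen (2020). Familiar p-value combinations that ignore the dependence are either conservative (Rüger, 1978; Vovk and Wang, 2020) or calibrated in the far tail (Liu and Xie, 2020; Yang and Xue, 2026). We know of no earlier power envelope for combinations that are exact under every Gaussian correlation, nor of a rate for the nearly exact ones.

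Section 2 characterizes exactness, and Section 3 contains the power results. Section 4 completes the following examples, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Examples

**Example 1.1 (Test of Omitted Nonlinearity).** The statistic of Bierens (1990) is a studentized covariance between regression errors and a weight indexed by $\lambda$. Its kernel depends on the unknown conditional variance of the errors. For a generic grid, we will see that exactness under arbitrarily small departures from homoskedasticity already forces our bounds.

**Example 1.2 (Power on a Small Set).** Hill's Example 2.3 considers a statistic that diverges only on a set of measure $.06$. At $\alpha=.05$ the PVOT test then rejects with probability approaching one. We will see that no exact rule comes close to this for all such sets.

## 2 Asymptotic Theory

Let $\Lambda$ be a finite grid, or a compact subset of $\mathbb R^d$ with unit Lebesgue measure. A *kernel* $K$ is the covariance function of a zero mean, unit variance Gaussian process $Z$ with continuous paths on $\Lambda$. Its reproducing kernel Hilbert space $\mathcal H_K$ consists of the drifts $h$ for which $Z+h$ and $Z$ have equivalent laws. On a grid with nonsingular $K$, every vector is such a drift.

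A *rule* is a Borel map $\varphi:C(\Lambda)\to[0,1]$ with $\varphi(-z)=\varphi(z)$, whose value is the probability of rejection. Every test computed from the p-values alone has this form. A rule may not use a separate estimate of $K$. Write
$$\beta_K(h)=E\varphi(Z+h).$$
If $\varphi$ is almost surely continuous at the limit process, $\beta_K(bh)$ is the limit of its finite sample rejection probability. The rule is *exact* if $\beta_K(0)=\alpha$ for every kernel $K$. We need only a local version of this property.

**Assumption 1 (local exactness).**

*a.* $K$ is a kernel, and $h_1,\dots,h_m\in\mathcal H_K$, $m\ge2$, are nonzero, with $h_i(\lambda)h_j(\lambda)=0$ for all $\lambda$ and all $i\ne j$.

*b.* $\beta_{K_\rho}(0)=\alpha$ for all $\rho=(\rho_{ij})_{i<j}$ in a neighborhood of zero, where
$$K_\rho(\lambda,\tilde\lambda)=K(\lambda,\tilde\lambda)+\sum_{i<j}\rho_{ij}\{h_i(\lambda)h_j(\tilde\lambda)+h_j(\lambda)h_i(\tilde\lambda)\}.$$

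**Remark 1.** By (*a*) the perturbation leaves the variances unchanged, and Lemma A.1 shows that $K_\rho$ is a kernel for small $\rho$. Thus every exact rule satisfies (*b*).

Define the main effects and interactions of the power function by
$$A_i(t)=\beta_K(th_i)-\alpha,\qquad I_{ij}(t,u)=\beta_K(th_i+uh_j)-\beta_K(th_i)-\beta_K(uh_j)+\alpha .$$

**Theorem 2.1.** *Let Assumption 1.a hold and $\beta_K(0)=\alpha$. Then Assumption 1.b holds if and only if both of the following do.*

*a. For all $t\in\mathbb R^m$,*
$$\beta_K\Big(\sum_it_ih_i\Big)=\alpha+\sum_iA_i(t_i)+\sum_{i<j}I_{ij}(t_i,t_j).$$

*b. For all $i<j$ and $R\ne0$,*
$$\int_0^\infty I_{ij}(t,R/t)\,\frac{dt}{t}=0 .$$

**Remark 2.** Part (*a*) excludes interactions among three or more regions. Part (*b*) says that a pairwise interaction at one pair of drift sizes must be offset elsewhere on the same hyperbola. Our sharp bound needs both parts.

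## 3 Local Power

### 3.1 Local Power: General Case

For $S\subset\{1,\dots,m\}$ put $h_S=\sum_{i\in S}h_i$. Let $\bar\beta_k(b)$ be the average of $\beta_K(bh_S)$ over the sets $S$ with $k$ elements.

**Theorem 3.1.** *Let Assumption 1 hold and $1\le k\le m$.*

*a. $\liminf_{b\to\infty}\bar\beta_k(b)\le\alpha+(1-\alpha)k/m$.*

*b. $\bar\beta_k(b)\le\alpha+4k/m$ for every $b$.*

This yields the optimality of the randomized test.

**Theorem 3.2.** *Let $\Lambda$ have unit Lebesgue measure and let $s\in(0,1]$. Then*
$$\sup_{\varphi\text{ exact}}\ \inf_{(K,h)}\ \liminf_{b\to\infty}\beta_K(bh)=\alpha+(1-\alpha)s,$$
*where the infimum is over kernels $K$ and drifts $h\in\mathcal H_K$ that are nonzero on a set of measure at least $s$. The randomized test attains the supremum. The result is unchanged if only infinitely differentiable kernels of finite rank are admitted, both in the infimum and in the definition of exactness.*

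**Remark 3.** If power is nondecreasing in $b$, the bound in Theorem 3.1.a holds at every $b>0$.

**Remark 4.** The obstruction is exactness, not control of the level. Székely and Bakirov (2003) show that if $Q$ is a nonnegative quadratic form in centered Gaussian variables with $EQ=1$, then $Q$ exceeds the upper $\alpha$ quantile of $\chi^2(1)$ with probability at most $\alpha$, provided $\alpha\le.215$. At these levels $\int_\Lambda\mathcal T_n(\lambda)d\lambda$ therefore has a kernel-free critical value, and local power tends to one for every $s>0$.

**Remark 5.** If an exact test is not two-sided, our bounds apply to $\{\varphi(z)+\varphi(-z)\}/2$. They therefore hold for the test itself after multiplication by two.

### 3.2 Power at a Prescribed Drift

Let $\Lambda$ be a grid of $m$ points, let $K$ be nonsingular, and take the coordinate vectors as the $h_i$. By Theorem 2.1.a, $\beta_K(bh_S)$ is a polynomial of degree at most two in the indicator vector of $S$. At a single large $b$ this is essentially the only restriction.

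**Theorem 3.3.** *Let $Q(x)=\alpha+\sum_iQ_ix_i+\sum_{i<j}Q_{ij}x_ix_j$ take values in $[0,1]$ on $\{0,1\}^m$. Let $\delta\in(0,1)$ and $M>1$. For every sufficiently large $b$ there is an exact rule on the $m$-point grid, depending on $b$ and using only the p-values, such that*
$$\big|\beta_K(bx)-Q(1\{x_1\ne0\},\dots,1\{x_m\neq0\})\big|\le\delta$$
*for every correlation matrix $K$ and every $x$ whose nonzero entries satisfy $1/M\le|x_i|\le M$.*

**Remark 6.** Take $Q=\alpha+4(1-\alpha)k(m-k)/m^2$ with $k=\sum_ix_i$. Evaluating at $k=1$, with $m$ large and $\alpha$ small, shows that the constant 4 in Theorem 3.1.b cannot be lowered.

**Remark 7.** Take $m=2$ and $Q=1-(1-\alpha)(1-x_1)(1-x_2)$, and apply the rule to two independent uniform draws from a continuous $\Lambda$. The resulting rule is exact. Given a drift shape that is nonzero on a set of measure $s$, its power at the prescribed large $b$ can be made arbitrarily close to $1-(1-\alpha)(1-s)^2$. So the bound of Theorem 3.2 cannot be asserted at each fixed $b$.

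### 3.3 Nearly Exact Tests

On a two-point grid, Theorem 3.1.a prevents an exact rule from having power $\gamma>(1+\alpha)/2$ against all large drifts in each single coordinate. Let $\varepsilon(b)$ be the infimum of the numbers $\varepsilon>0$ for which some rule based on the two p-values has, under every correlation $\rho\in(-1,1)$:

- null rejection probability within $\varepsilon$ of $\alpha$;
- power at least $\gamma$ at the drifts $(t,0)$ and $(0,t)$ for all $t\ge b$.

**Theorem 3.4.** *Let $(1+\alpha)/2<\gamma<1$. Then $\varepsilon(b)>0$ for all large $b$, and as $b\to\infty$,*
$$\log\log\frac1{\varepsilon(b)}=b^{\kappa+o(1)},\qquad\text{where }\kappa=\frac{2\gamma-\alpha}{2\gamma-1-\alpha}.$$

**Remark 8.** The obvious construction is to run the randomized test and also reject when either statistic is very large. It gives size error $\exp\{-b^2/2+o(b^2)\}$. The optimum is exponentially smaller on the logarithmic scale. For $\alpha=.05$ and $\gamma=.9$ we have $\kappa=7/3$.

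## 4 Examples 1.1 and 1.2 Continued

### 4.1 Example 1.1: Test of Omitted Nonlinearity

Let $x_t$ and $\epsilon_t$ be mutually independent iid standard normal variables. Suppose the response function is known, so the errors $e_t$ are observed. Take a grid $\lambda_1,\dots,\lambda_m$ for which the sums $\lambda_i+\lambda_j$, $i\le j$, are distinct, as they are for almost every grid. Put $w_i(x)=\exp\{\lambda_i\arctan x\}$ and
$$\mathcal Z_n(\lambda_i)=\frac{\sum_te_tw_i(x_t)}{\{\sum_te_t^2w_i(x_t)^2\}^{1/2}},\qquad e_t=\sigma(x_t)\epsilon_t+n^{-1/2}\vartheta'w(x_t).$$
The null is $\vartheta=0$. Consider the conditional variances $\sigma^2=1+\sum_{i\le j}\theta_{ij}w_iw_j$ with $\theta$ near zero.

Let $\Omega_\theta=E[\sigma^2ww']$, and let $D_\theta$ be the diagonal matrix of the square roots of its diagonal entries. The central limit theorem gives
$$\mathcal Z_n\overset{d}{\to}N(D_\theta^{-1}\Omega_0\vartheta,\ D_\theta^{-1}\Omega_\theta D_\theta^{-1}).$$
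The products $w_iw_j$, $i\le j$, are linearly independent, so $\Omega_\theta$ ranges over a neighborhood of the nonsingular matrix $\Omega_0$. Hence any almost everywhere continuous rule whose limiting null rejection probability is $\alpha$ for all small $\theta$ satisfies Assumption 1, with the coordinate vectors as the $h_i$. Theorem 3.1 then bounds its local power at the homoskedastic alternatives $\vartheta=b\,\Omega_0^{-1}D_0h_S$.

### 4.2 Example 1.2: Power on a Small Set

Split $\Lambda$ into 50 regions of equal measure, with $K$ and the $h_i$ as in the proof of Theorem 3.2. Let the drift occupy three of them, and let $\alpha=.05$. Averaged over the choice of regions, the power of an exact rule never exceeds $.29$, however large the drift. Its lower limit is at most $.107$, which is the limiting power of the randomized test.

## 5 Conclusion

With a chi-squared limit, no smoothing of pointwise p-values has both exact size under every kernel and power tending to one against all drifts on a prescribed fraction $s<1$ of the parameter space. Among exact rules, the occupation time is maximin when it is used as a rejection probability. Doing better requires information about the kernel, or a null rejection probability that varies with the kernel. On two points that variation can be doubly exponentially small. We have not determined its optimal rate on larger grids.

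## A Appendix: Proofs

Throughout, $C$ is a constant that may change from line to line, and $\xi$ is a standard normal variable or vector. Fix an even real $\theta_0\in C_c^\infty(\mathbb R)$ equal to $1/(2\pi)$ on $[-1,1]$. Put
$$q_a(R)=\int\theta_0(a\nu)e^{i\nu R}d\nu=q_1(R/a)/a .$$
The Fourier transform of $q_a$ equals one on $[-1/a,1/a]$.

Let $\Sigma_\rho$ be the symmetric matrix with unit diagonal and off-diagonal entries $\rho_{ij}$, and let $w(\omega)=(\omega_i\omega_j)_{i<j}$. For a bounded Borel function $g$ on $\mathbb R^m$ and a Schwartz function $\psi$, write $\check\psi(z)=(2\pi)^{-m}\int e^{i\omega'z}\psi(\omega)d\omega$ and
$$\ell_g(\psi)=\int g\check\psi,\qquad F_g(t)=Eg(t+\xi),\qquad f_g(\rho)=\ell_g\big(e^{-\|\omega\|^2/2-\rho'w(\omega)}\big).$$
Thus $\ell_g$ is the Fourier transform of $g$ as a tempered distribution, up to normalization and reflection. The function $f_g$ is holomorphic on the convex set of complex $\rho$ for which $\Sigma_{\operatorname{Re}\rho}$ is positive definite. For real $\rho$ it is the mean of $g$ under $N(0,\Sigma_\rho)$.

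**Lemma A.1.** *Under Assumption 1.a there is $c>0$ such that $K_{c^2\rho}$ is a kernel whenever $\Sigma_\rho$ is positive definite. For every rule there is an even Borel $g:\mathbb R^m\to[0,1]$ with*
$$f_g(\rho)=\beta_{K_{c^2\rho}}(0),\qquad F_g(t)=\beta_K\Big(c\sum_it_ih_i\Big).$$

**Proof.** The $h_i$ are linearly independent elements of $\mathcal H_K$. Hence $Z=Z_0+\sum_iX_ih_i$, where $X$ is a nonsingular Gaussian vector independent of the continuous Gaussian process $Z_0$. Let $c^2$ be smaller than the least eigenvalue of the covariance of $X$. Then $Z$ has the law of $W+c\sum_i\xi_ih_i$, for a continuous zero mean Gaussian process $W$ independent of $\xi$.

Replacing $\xi$ by an $N(0,\Sigma_\rho)$ vector produces the covariance $K_{c^2\rho}$, which has the same diagonal as $K$. Take $g(x)=E\varphi(W+c\sum_ix_ih_i)$. It is even because $W$ is symmetric. QED.

Theorems 2.1 and 3.1 are unaffected by a common rescaling of the $h_i$, so we take $c=1$ in their proofs.

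**Lemma A.2.** *Let $g:\mathbb R^2\to[0,1]$ be even and Borel. Put*
$$I(t,u)=F_g(t,u)-F_g(t,0)-F_g(0,u)+F_g(0,0),\qquad\Psi(R)=\int_0^\infty I(t,R/t)\frac{dt}t .$$

*a. $|I(t,u)|\le2\min\{1,|t|\}\min\{1,|u|\}$. The function $\Psi$ is continuous, $\Psi(0)=0$, and $|\Psi(R)|\le C\log(2+|R|)$.*

*b. If $\theta\in C_c^\infty(\mathbb R\setminus\{0\})$ and $H(R)=\int\theta(\nu)e^{i\nu R}d\nu$, then*
$$\int\Psi(R)H(R)\,dR=\pi\int\theta(\nu)\{f_g(i/\nu)-f_g(0)\}\frac{d\nu}{|\nu|}.\tag{A.1}$$

*c. $f_g$ is constant if and only if $\Psi\equiv0$.*

**Proof.** Let $\phi_t$ be the $N(t,1)$ density. Then $I(t,u)$ is the integral of $g-1/2$ against $(\phi_t-\phi_0)\otimes(\phi_u-\phi_0)$, and $\|\phi_t-\phi_0\|_1\le\min\{2,|t|\}$. This gives the bound on $I$. The integral $\int_0^\infty\min\{1,t\}\min\{1,|R|/t\}\,dt/t$ equals $2+\log|R|$ for $|R|\ge1$, and $|R|(2-\log|R|)$ for $0<|R|\le1$. The rest of (*a*) follows by dominated convergence.

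For (*b*), let $E_i$ integrate out coordinate $i$ against $N(0,1)$, and put $\tilde g=(1-E_1)(1-E_2)g$. Then $F_{\tilde g}=I$ and $f_{\tilde g}=f_g-f_g(0)$. For $\delta>0$, the Gaussian Fourier transform gives
$$\iint I(t,u)e^{-\delta(t^2+u^2)/2+i\nu tu}dt\,du=\frac{2\pi}{\sqrt{\delta^2+\nu^2}}\ \ell_{\tilde g}\Big(\exp\Big\{-\frac{\|\omega\|^2}2-\frac{\delta\|\omega\|^2/2+i\nu\omega_1\omega_2}{\delta^2+\nu^2}\Big\}\Big).$$
As $\delta\to0$ the right side tends to $2\pi f_{\tilde g}(i/\nu)/|\nu|$, uniformly on the support of $\theta$. Integrate both sides against $\theta$. By (*a*) and dominated convergence, the left side tends to $\iint I(t,u)H(tu)\,dt\,du$. Since $I$ is even, this equals $2\int\Psi H$.

For (*c*), suppose $f_g$ is constant. By (A.1) the Fourier transform of $\Psi$ is supported at the origin, so $\Psi$ is a polynomial, and (*a*) forces $\Psi\equiv0$. Conversely, if $\Psi\equiv0$, then (A.1) makes $f_g$ constant on the imaginary axis, and hence everywhere. QED.

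**Proof of Theorem 2.1.** Take $g$ from Lemma A.1, and suppose Assumption 1.b holds. Then $f_g\equiv\alpha$ by analytic continuation. Let $g_{ij}$ be $g$ with all coordinates except $i$ and $j$ integrated out against independent standard normals. Lemma A.2.c applied to $g_{ij}$ proves (*b*).

Claim (*a*) is trivial for $m=2$, so let $m\ge3$. The Schwartz seminorms of $e^{-\|\omega\|^2/2-i\tau'w(\omega)}$ grow polynomially in $\tau$. We may therefore integrate $f_g(i\tau)=\alpha$ against a Schwartz function of $\tau$. This gives
$$\ell_g\big(e^{-\|\omega\|^2/2}\eta(w(\omega))\big)=\alpha\,\eta(0)\quad\text{for every }\eta\in C_c^\infty.\tag{A.2}$$

Let $U=\{\omega:\omega_1\omega_2\omega_3\ne0\}$ and $V=\{w:w_{12}w_{13}w_{23}>0\}$, so that $w(\omega)\in V$ exactly when $\omega\in U$. On $V$ define
$$\sigma=(w_{12}w_{13}/w_{23})^{1/2},\qquad\Omega(w)=(\sigma,w_{12}/\sigma,\dots,w_{1m}/\sigma).$$
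Then $\Omega(w(\omega))=\pm\omega$ on $U$. This is the classical identification of a one-factor model (Anderson and Rubin, 1956).

Given an even $\psi\in C_c^\infty(U)$, choose $\chi\in C_c^\infty(V)$ equal to one on $w(\operatorname{supp}\psi)$. Apply (A.2) to $\eta=\chi\cdot(e^{\|\cdot\|^2/2}\psi)\circ\Omega$, extended by zero. Since $\eta(0)=0$, we obtain $\ell_g(\psi)=0$. The same holds for odd $\psi$ because $g$ is even. Thus the Fourier transform of $g$ vanishes on $U$.

Let $L_i^a$ be convolution with $q_a$ in coordinate $i$. The Fourier multiplier of $\prod_{i\le3}(1-L_i^a)$ vanishes on a neighborhood of the complement of $U$, so this operator annihilates $g$. Let $\Delta_i$ be the difference operator in coordinate $i$ with step $t_i$. The norm of $\Delta_iL_i^a$ on $L^\infty$ is at most $|t_i|\,\|q_1'\|_1/a$. Letting $a\to\infty$ in
$$\prod_{i\le3}(\Delta_i-\Delta_iL_i^a)g=0$$
gives $\Delta_1\Delta_2\Delta_3g=0$ almost everywhere. Hence $\Delta_1\Delta_2\Delta_3F_g\equiv0$, and likewise for every triple of coordinates. Expanding $F_g(t)=\prod_i(1+\Delta_i)F_g(0)$ proves (*a*).

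Conversely, suppose (*a*) and (*b*) hold. Let $g_i$ be $g$ with all coordinates except $i$ integrated out, and put
$$g^*=\alpha+\sum_i(g_i-\alpha)+\sum_{i<j}(g_{ij}-g_i-g_j+\alpha).$$
By (*a*), $F_{g^*}=F_g$. Gaussian convolution is injective on $L^\infty$, so $g=g^*$ almost everywhere. By (*b*) and Lemma A.2.c, each term in the two sums has mean zero under every nonsingular $N(0,\Sigma_\rho)$. QED.

**Proof of Theorem 3.1.** Put $A(b)=\sum_iA_i(b)$ and $r_k=(k-1)/(m-1)$. Averaging Theorem 2.1.a over subsets, as in the symmetrization of Minsky and Papert (1969), gives
$$\bar\beta_k(b)-\alpha=\frac km\Big[(1-r_k)A(b)+r_k\{\bar\beta_m(b)-\alpha\}\Big].\tag{A.3}$$

**Claim (a).** Since $\bar\beta_m\le1$, it suffices to prove $\inf_{b\ge b_0}A(b)\le1-\alpha$ for every $b_0\ge1$. Let $B_1,\dots,B_m$ be iid with Pareto density $\eta b_0^\eta t^{-1-\eta}$ on $[b_0,\infty)$, where $0<\eta\le1/2$. On its support, the density of a pair $(B_i,B_j)$ depends only on the product of its arguments.

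By Theorem 2.1.b and the substitution $R=tu$,
$$\int_0^\infty\!\!\int_0^\infty I_{ij}(t,u)(tu)^{-1-\eta}dt\,du=0,$$
and the integral converges absolutely by Lemma A.2.a. Moreover
$$\int_0^\infty\min\{1,t\}t^{-1-\eta}dt\le\frac2\eta,\qquad\int_0^{b_0}\min\{1,t\}t^{-1-\eta}dt\le2+\log b_0 .$$
Bounding the contribution of the region $\min\{t,u\}<b_0$ therefore gives
$$|EI_{ij}(B_i,B_j)|\le8\eta\,b_0^{2\eta}(2+\log b_0).$$
Take expectations in Theorem 2.1.a at $t=(B_1,\dots,B_m)$. Power is at most one, so $EA(B_1)\le1-\alpha+O(\eta)$. Now let $\eta\to0$.

**Claim (b).** Let $j=\lceil m/2\rceil$, so that $j/m\ge1/2$ and $r_j\le1/2$. Using $\bar\beta_j\le1$ and $\bar\beta_m\ge0$ in (A.3),
$$(1-r_j)A(b)\le2(1-\alpha)+\alpha/2\le2 .$$
Thus $A(b)\le4$, and (A.3) gives the claim for every $k$. QED.

**Proof of Theorem 3.2.** The randomized test is exact. By dominated convergence its power tends to $\alpha+(1-\alpha)s'$, where $s'$ is the measure of $\{h\ne0\}$. This proves the lower bound.

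For the upper bound, cut $\Lambda$ into $m$ slabs of measure $1/m$ according to the first coordinate of $\lambda$. Let $h_i$ be a smooth function of that coordinate, with values in $[0,1/2]$, that is positive exactly on the $i$th open slab. Let $K$ be the kernel of
$$Z=\xi_0\Big(1-\sum_ih_i^2\Big)^{1/2}+\sum_i\xi_ih_i .$$
Then $K$ and the $K_\rho$ are smooth and of finite rank, and Assumption 1 holds for every exact rule.

Put $k=\lceil sm\rceil$. There are finitely many sets $S$ of size $k$, so by Theorem 3.1.a one of them satisfies $\liminf_b\beta_K(bh_S)\le\alpha+(1-\alpha)k/m$. This drift is nonzero on a set of measure $k/m\ge s$. Let $m\to\infty$. QED.

**Proof of Theorem 3.3.** Let $\chi:\mathbb R\to[0,1]$ be even and Lipschitz, equal to one for $1/M\le|x|\le M$, and zero unless $1/(2M)<|x|<2M$. Put $r=1/(4M^2)$. At each $x$, at most one of the numbers $\chi(r^jx)$, $j\in\mathbb Z$, is nonzero.

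Fix an integer $N$, let $u(z)=\chi(z/(br^N))$, and define the even functions
$$u_l(z)=Eu\big(r^lz+\sqrt{1-r^{2l}}\,\xi\big)-Eu(\xi),\qquad0\le l\le2N .$$
Each has mean zero under $N(0,1)$. If $Z_i$ and $Z_j$ have correlation $\rho\in[-1,1]$, then $Eu_l(Z_i)u_{2N-l}(Z_j)$ is the covariance of $u$ evaluated at two standard normals with correlation $r^{2N}\rho$. It does not depend on $l$. Consequently
$$g_0(z)=\alpha+\sum_iQ_iu_N(z_i)+\sum_{i<j}Q_{ij}\Big[u_N(z_i)u_N(z_j)-\frac1N\sum_{l=0}^{N-1}u_l(z_i)u_{2N-l}(z_j)\Big]$$
has mean $\alpha$ under every correlation matrix.

As $b\to\infty$, $u_l(z)-\chi(r^{l-N}z/b)\to0$ uniformly in $z$. Hence
$$\sup_z\big|g_0(z)-Q(\chi(z_1/b),\dots,\chi(z_m/b))\big|\le\frac1N\sum_{i<j}|Q_{ij}|+o(1).$$
Choose $N$, and then $b$, to make this at most $\delta\min\{\alpha,1-\alpha\}/4$.

Being multilinear, $Q$ maps $[0,1]^m$ into $[0,1]$. Therefore $\varphi=(1-\delta/2)g_0+\alpha\delta/2$ is an exact rule, and it is uniformly within $3\delta/4$ of $Q(\chi(z_1/b),\dots,\chi(z_m/b))$. Finally, $E|\chi(x_i+Z_i/b)-\chi(x_i)|=O(1/b)$ uniformly in $x_i$, and $\chi(x_i)=1\{x_i\ne0\}$ for the stated $x$. QED.

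**Proof of Theorem 3.4.**

**Lower bound on $\varepsilon(b)$.** Let $g$ meet the two requirements with a small $\varepsilon>0$, and let $b\ge1$. Put $\tilde f=f_g-f_g(0)$ and $T=(2\pi)^{-1}\log\log(1/\varepsilon)$. We show $T/\log T\le Cb^\kappa$, with $C$ depending only on $\alpha$ and $\gamma$. This gives $\varepsilon(b)>0$ and $\log\log(1/\varepsilon(b))\le b^{\kappa+o(1)}$.

In rotated coordinates, $f_g(\rho)$ is the integral of $g$ against two normal densities with complex variances $1\pm\rho$. Such a density with variance $v$ has $L^1$ norm $(|v|/\operatorname{Re}v)^{1/2}$. Hence $|\tilde f(\rho)|\le3(1+|\rho|)$ for $|\operatorname{Re}\rho|\le1/2$.

On the half-strip $\rho=x+iy$, $|x|\le1/2$, $y\ge0$, the function $\tilde f(\rho)/\{5(\rho+i)\}$ is therefore bounded by one. It is bounded by $\varepsilon$ on the base. Comparing its log modulus with the harmonic function $(\log\varepsilon)e^{-\pi y}\cos\pi x$, and using conjugate symmetry, we obtain
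$$|\tilde f(i\tau)|\le5(1+|\tau|)\exp(-e^{\pi T})\qquad\text{for }|\tau|\le T .$$
Also $|\tilde f(i\tau)|\le C|\tau|$ for $|\tau|\le1$, by Cauchy's estimates. Thus
$$\int_{|\tau|\le T}|\tilde f(i\tau)|\,\frac{d\tau}{|\tau|}\le C .$$

Apply (A.1) with $\theta(\nu)=e^{-i\nu R}\{\theta_0(a\nu)-\theta_0(T\nu)\}$, where $0<a<T$. This function vanishes for $|\nu|\le1/T$, so $|\Psi*q_a(R)-\Psi*q_T(R)|\le C$. Letting $a\to0$ gives $|\Psi-\Psi*q_T|\le C$. By Lemma A.2.a, $|(\Psi*q_T)'|\le C(\log T)/T$ on $[0,T]$. Since $\Psi(0)=0$, it follows that
$$|\Psi(R)|\le C\qquad\text{for }0\le R\le R_*\equiv T/\log T .$$

Put $\mathcal M(R)=\int_1^R\{F_g(t,0)+F_g(0,t)\}dt/t$. For $R\geq1$, Lemma A.2.a gives
$$\Psi(R)=\int_1^RF_g(t,R/t)\frac{dt}t-\mathcal M(R)+f_g(0)\log R+O(1).$$
Now $0\le F_g\le1$ and $|f_g(0)-\alpha|\log R_*\le C$. So for $1\le R\le R_*$,
$$\alpha\log R-C\le\mathcal M(R)\le(1+\alpha)\log R+C .$$
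If $R_*>b$, the power requirement at $\rho=0$ yields
$$(1+\alpha)\log R_*+C\ge\mathcal M(b)+2\gamma\log(R_*/b)\ge\alpha\log b+2\gamma\log(R_*/b)-C .$$
That is, $R_*\le Cb^\kappa$. The same is true if $R_*\le b$, because $\kappa>1$.

**Upper bound on $\varepsilon(b)$.** Fix $\kappa'\in(1,\kappa)$. Since $(2\gamma-\alpha)(1-1/\kappa)=1$, there are integers $n>J\ge2$ and a number $0<\delta<\min\{\alpha,1-\gamma\}/2$ with
$$\frac{n+2}{J+1}>\kappa',\qquad4\delta+(2\gamma-\alpha)\frac{n-J+1}n\le1 .$$
Put $y_k=\alpha/2+\delta$ for $1\le k<J$, and $y_k=\gamma+\delta$ for $J\le k\le n$. Define an array by $Y_{00}=\alpha$, $Y_{k0}=Y_{0k}=y_k$, and
$$Y_{kl}=\frac2{p-1}\sum_{j=1}^{p-1}y_j-\alpha,\qquad p=\min\{k+l,n+1\},\quad1\le k,l\le n .$$
All entries lie in $[\delta,1-\delta]$. The interactions $\tilde Y_{kl}=Y_{kl}-Y_{k0}-Y_{0l}+\alpha$ vanish when $kl=0$, and they satisfy a discrete form of Theorem 2.1.b:
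$$\sum_{k+l=p}\tilde Y_{kl}=0\qquad\text{for }p\le n+1 .\tag{A.4}$$

Let $E_\rho$ denote expectation for standard normals $(Z_1,Z_2)$ with correlation $\rho$. The functions $\zeta_\omega(z)=1-e^{\omega^2/2}\cos\omega z$ have mean zero, and
$$E_\rho\,\zeta_\omega(Z_1)\zeta_{\tilde\omega}(Z_2)=\cosh(\rho\omega\tilde\omega)-1 .\tag{A.5}$$
Put $a=b^{1/(J+1)}$. For $1\le j\le n$, average $\zeta_\omega$ over $\omega\sim N(0,a^{-2j})$ to obtain
$$v_j(z)=1-(1-a^{-2j})^{-1/2}\exp\Big\{-\frac{z^2}{2(a^{2j}-1)}\Big\}.$$
These have mean zero. By (A.5), $E_\rho v_i(Z_1)v_j(Z_2)=\Gamma(\rho a^{-i-j})$, where $\Gamma(x)=(1-x^2)^{-1/2}-1$. Set $v_0=1$, $v_{n+1}=0$, $u_k=v_k-v_{k+1}$, and
$$g_0(z)=\sum_{k,l=0}^nY_{kl}u_k(z_1)u_l(z_2).$$

Since $\sum_ku_k=1$ and $Eu_k(\xi)=1\{k=0\}$, we have $E_\rho g_0=\alpha+\sum_{k,l\ge1}\tilde Y_{kl}E_\rho u_k(Z_1)u_l(Z_2)$. Write $\Gamma_p=\Gamma(\rho a^{-p})$. The $(k,l)$ expectation is $\Gamma_{k+l}-2\Gamma_{k+l+1}+\Gamma_{k+l+2}$, apart from terms $\Gamma_p$ with $p\ge n+2$ when $k$ or $l$ equals $n$. By (A.4), therefore,
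$$E_\rho g_0=\alpha+\sum_{p=n+2}^{2n+2}d_p\,\Gamma(\rho a^{-p}),$$
with constants $d_p$ that do not depend on $b$ or $\rho$.

Let $\bar g_0$ be $g_0$ with $v_j$ replaced by $1-\exp\{-z^2/(2a^{2j})\}$ for $1\le j\le n$. Then $\|g_0-\bar g_0\|_\infty\to0$ as $b\to\infty$. The new $u_k$ are nonnegative and sum to one, so $\bar g_0$ takes values in $[\delta,1-\delta]$. Its Lipschitz constant is $O(1/a)$, and for $t\ge b$,
$$\bar g_0(t,0)=\bar g_0(0,t)\ge(\gamma+\delta)(1-e^{-a^2/2}).$$

Use Lemma A.3, below, to choose functions $e_T$ with sup norm at most $\delta/\{2(1+\sum_p|d_p|)\}$, and put $g=g_0-\sum_pd_pe_{a^p}$. For large $b$ this is a rule with values in $[0,1]$. It has power at least $\gamma$ at the required drifts under every $\rho$. Its size error is at most $C\exp\{-\cosh(ca^{n+2})\}$. Hence $\log\log(1/\varepsilon(b))\ge b^{\kappa'}$ for large $b$. Let $\kappa'\uparrow\kappa$. QED.

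**Lemma A.3.** *For each $\delta>0$ there is $c>0$ with the following property. For all large $T$ there is a continuous real function $e_T$ on $\mathbb R^2$, even in each coordinate, such that $\|e_T\|_\infty\le\delta$ and*
$$|E_\rho e_T-\Gamma(\rho/T)|\le\exp(-\cosh cT)\qquad\text{for all }\rho\in[-1,1].$$

**Proof.** We truncate $\Gamma(\rho/T)$ in the imaginary direction, which barely changes it on $[-1,1]$. We then represent the truncation by cosines and spread those cosines along hyperbolas.

*Step 1: a limiting function with small norm.* Let $D_\infty(\tau)=\Gamma(i\tau)\min\{1,(2-|\tau|)_+\}$. It is real, even, Lipschitz and compactly supported, and $D_\infty(0)=0$. Hence $D_\infty(\tau)=\int e^{i\tau w}s(w)dw$ for an even real $s\in L^1$ with $\int s=0$. The function $G(y)=\int\cos(|w|^{1/2}y)s(w)dw$ is continuous, and it vanishes at zero and at infinity. Define
$$e_\infty(z)=\frac1N\sum_{l=1}^N\int\{1-\cos(2^l|w|^{1/2}z_1)\}\{1-\cos(2^{-l}|w|^{1/2}z_2)\}s(w)\,dw .$$
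The $l$th summand equals
$$-G(2^lz_1)-G(2^{-l}z_2)+\tfrac12G(2^lz_1+2^{-l}z_2)+\tfrac12G(2^lz_1-2^{-l}z_2).$$

For real $A,B$ and $M>1$, the number of integers $l$ with $1/M\le|A2^l+B2^{-l}|\le M$ is bounded in terms of $M$ alone. Indeed, for all but at most one such $l$, one term is at least twice the other in absolute value, and the larger then lies in $[2/(3M),2M]$. Since $G$ is uniformly small outside $1/M\le|y|\le M$ for large $M$, it follows that $\|e_\infty\|_\infty\to0$ as $N\to\infty$. Fix $N$ with $\|e_\infty\|_\infty\le\delta/2$, and put $L=4^N$ and $c=1/L$.

*Step 2: truncation.* For $T\ge2L$ and $|\operatorname{Re}\rho|\le L$, define the holomorphic functions
$$X_y(\rho)=\frac{\cosh(cTy)}{\cos(c\rho)},\qquad\Theta(\rho)=\int_1^2\{1-e^{-X_y(\rho)}\}dy,\qquad D_T(\rho)=\Gamma(\rho/T)\Theta(\rho).$$
On $[-1,1]$ we have $|D_T(\rho)-\Gamma(\rho/T)|\le\exp(-\cosh cT)$.

Write $\rho=x+iT\tau$ with $|x|\le L$. Then
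$$\tfrac12\cosh(cT\tau)\le\operatorname{Re}\cos(c\rho)\le|\cos(c\rho)|\le\cosh(cT\tau).$$
Consequently $\operatorname{Re}X_y\ge|X_y|/2$ and $|\tan(c\rho)|\le2$, and $|X_y|$ is within a factor of two of $\cosh(cTy)/\cosh(cT\tau)$. Thus $\Theta(x+iT\tau)\to\min\{1,(2-|\tau|)_+\}$ as $T\to\infty$, and $|\Theta|\le\min\{2,|X_2|\}\le Ce^{-|\tau|}$. Because $\partial_y|X_y|\ge cT|X_y|/2$, we also have
$$|\partial_\tau\Theta|\le2cT\int_1^2|X_y|e^{-|X_y|/2}dy\le4\min\{2,|X_2|\}\le Ce^{-|\tau|}.$$
The function $\Gamma$ and its derivative are bounded on the strip of real parts at most $1/2$ in absolute value. So for each $|x|\le L$, the function $\tau\mapsto D_T(x+iT\tau)$ converges to $D_\infty$ in $L^2$, with derivatives bounded in $L^2$. By the Carlson–Beurling inequality $\|\hat u\|_1\le C\|u\|_2^{1/2}\|u'\|_2^{1/2}$, the Fourier transforms converge in $L^1$.

Put $s_T(w)=(2\pi)^{-1}\int D_T(iT\tau)e^{-i\tau w}d\tau$, which is real and even. A contour shift shows that the corresponding transform of $D_T(x+iT\tau)$ is $e^{xw/T}s_T(w)$. Therefore $D_T(x)=\int\cosh(xw/T)s_T(w)dw$ for real $|x|\le L$. The $L^1$ convergence at $x=0$ and $x=\pm L$ gives
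$$\int|s_T-s|\to0,\qquad\int(e^{L|w|/T}-1)|s_T(w)|\,dw\to0 .\tag{A.6}$$

*Step 3: the function $e_T$.* Define
$$e_T(z)=\frac1N\sum_{l=1}^N\int\zeta_{2^l\sqrt{|w|/T}}(z_1)\,\zeta_{2^{-l}\sqrt{|w|/T}}(z_2)\,s_T(w)\,dw .$$
By (A.5), $E_\rho e_T=D_T(\rho)-D_T(0)=D_T(\rho)$, which gives the required approximation.

Removing the exponential factors from the two $\zeta$ functions changes their product by at most $2(e^{L|w|/T}-1)$. Hence (A.6) gives $\sup_z|e_T(\sqrt Tz)-e_\infty(z)|\to0$, and $\|e_T\|_\infty\le\delta$ for large $T$. QED.

## References

Anderson, T. W. and H. Rubin (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symposium* 5, 111–150.

Andrews, D. W. K. (2012). Similar-on-the-boundary tests for moment inequalities exist, but have poor power. Cowles Foundation Discussion Paper 1815R.

Andrews, D. W. K. and W. Ploberger (1994). Optimal tests when a nuisance parameter is present only under the alternative. *Econometrica* 62, 1383–1414.

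Bierens, H. J. (1990). A consistent conditional moment test of functional form. *Econometrica* 58, 1443–1458.

Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* 64, 247–254.

Hansen, B. E. (1996). Inference when a nuisance parameter is not identified under the null hypothesis. *Econometrica* 64, 413–430.

Hill, J. B. (2015). A smoothed p-value test when there is a nuisance parameter under the alternative. arXiv preprint. Numbering refers to the revised version.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

Liu, Y. and J. Xie (2020). Cauchy combination test. *Journal of the American Statistical Association* 115, 393–402.

Minsky, M. and S. Papert (1969). *Perceptrons*. MIT Press.

Rüger, B. (1978). Das maximale Signifikanzniveau des Tests "Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen". *Metrika* 25, 171–178.

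Székely, G. J. and N. K. Bakirov (2003). Extremal probabilities for Gaussian quadratic forms. *Probability Theory and Related Fields* 126, 184–202.

*Two-sample testing with hidden pairing: calibration and detection* (2026). arXiv:2612.23593.

van Garderen, K. J. and N. van Giersbergen (2020). A nearly similar powerful test for mediation. arXiv preprint.

Vovk, V. and R. Wang (2020). Combining p-values via averaging. *Biometrika* 107, 791–808.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Annals of Mathematical Statistics* 29, 1028–1045.

Yang, H. and L. Xue (2026). Asymptotic theory for combining dependent p-values for global hypothesis testing. arXiv:2609.30744.
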